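# Equilibrium Selection and a Threshold for Sublinear Convergence in the Potential Reduction Algorithm for Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shared constraints typically give a Generalized Nash Equilibrium Problem a continuum of solutions. We ask which of them the potential reduction algorithm approaches, and how fast. Suppose that the Newton matrices are nonsingular in the interior, the centering parameters stay away from 0 and 1, one constraint is convex, and the copies of each shared constraint start with equal slacks. Then the algorithm can converge only to a variational solution, whatever the initial multipliers. For affine constraints, $C^3$ objectives and a constant centering parameter, we analyze the rate at a regular limit that is approached along a curved direction of the solution set. Below an explicit threshold for the centering parameter the rate is polynomial, and we find its exact exponent. Above the threshold it is linear if the Armijo constant is small. The slow case occurs for an open set of starting points in a strongly monotone two-player game.

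**Keywords.** Generalized Nash Equilibrium Problem, potential reduction algorithm, variational equilibrium, nonisolated solutions, sublinear convergence, hybrid algorithm

## 1 Introduction

A Generalized Nash Equilibrium Problem (GNEP) consists of $N$ coupled programs

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad g^\nu(x^\nu,x^{-\nu})\le0,\qquad \nu=1,\dots,N,\tag{1}$$

with $n$ variables and $m\ge1$ constraints $g=(g_1,\dots,g_m)$ in total. All functions are assumed to have locally Lipschitz continuous second derivatives. Let $F(x,\lambda)$ collect the gradients of the players' Lagrangians with respect to their own variables, and let $E(x):=J_\lambda F(x,\lambda)$, with columns $E_i(x)$. With slacks $w$, the Karush-Kuhn-Tucker (KKT) conditions become

$$H(z):=\begin{pmatrix}F(x,\lambda)\\ g(x)+w\\ w\circ\lambda\end{pmatrix}=0,\qquad z=(x,\lambda,w)\in\mathbb R^n\times\mathbb R^m_+\times\mathbb R^m_+.\tag{2}$$

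By a *solution* we mean a solution of (2), and $S_\Omega$ is the set of all solutions.

A shared constraint appears in $g$ several times. We partition $\{1,\dots,m\}$ into *classes*, with $i$ and $j$ in the same class if $g_i\equiv g_j$. A solution is *variational* if $\lambda$ is constant on each class. For jointly convex games these are the KKT points of the associated variational inequality, see [7, 14]. They usually form a small part of $S_\Omega$.

Dreves, Facchinei, Fischer, and Herrich [4] designed a hybrid method for general GNEPs. It runs the potential reduction algorithm of [5, 13] and then switches to the LP-Newton method [6]. It converges quadratically if the Jacobian $JH$ is nonsingular in the interior and an accumulation point satisfies a regularity condition (Assumption 1 below) that allows nonisolated solutions. This leaves open which solution the first phase is heading for, and how much the second phase is needed. We obtain two answers, both for Jacobians that are nonsingular in the interior.

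- *Selection (Theorem 1).* Let the centering parameters stay away from 0 and 1, let one constraint be convex, and let the initial slacks be constant on classes. Then every limit of the potential reduction algorithm is variational. No regularity of the limit is required, and the initial multipliers are arbitrary.
- *Rate (Theorem 2).* Let the constraints be affine, the objectives $C^3$, and the centering parameter $\sigma$ constant. Suppose that such a sequence approaches a limit satisfying Assumption 1 along a direction in which $S_\Omega$ is curved. If $\sigma<m/(2\zeta+m)$, where $\zeta$ is the weight in the potential function, then the stepsizes tend to zero and the rate is polynomial. Its exponent is explicit and depends only on the parameters of the algorithm and on $m$. For larger $\sigma$ the rate is linear if the Armijo constant is small.

The parameter values of [4] lie below this threshold. In the situation just described they give an error of $k^{-0.2558\ldots+o(1)}$ and a residual of $k^{-1.5116\ldots+o(1)}$ after $k$ steps.

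The closest earlier work on rates is by Dreves [3], who gives conditions under which the stepsizes are bounded from below and the distance to $S_\Omega$ decreases linearly. We know that paper only from its abstract and do not compare hypotheses. Our results show that neither conclusion follows from the hypotheses of [4, Theorem 4]. Later error bounds and fast local methods for GNEPs, such as [1, 2, 10], concern other iterations.

In linear programming, centering is known to draw the iterates to the analytic center of the solution set [8, 9], and Theorem 1 is an analogue for games. That Lemke's method reaches only special equilibria was shown in [15], and a variant of the method in [11] computes variational equilibria by design. The rejection of long steps because of curvature resembles the Maratos effect [12]. We are not aware of earlier versions of the threshold or the exponent.

Section 2 contains the selection result. Section 3 establishes the rates and applies them to the hybrid method.

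Norms are Euclidean, $\mathbf 1$ is the vector of ones, and $K,c>0$ are constants that may change from line to line. We write $a_k\asymp b_k$ if $a_k=O(b_k)$ and $b_k=O(a_k)$. The iteration index is often dropped, and a superscript $+$ then marks the next iterate.

## 2 A selection result for the potential reduction algorithm

Write $H=(F,h)$ with $h=(g(x)+w,\ w\circ\lambda)\in\mathbb R^{2m}$. Let $\mu$ be the mean of the entries of $h$, let $a:=(0_n,\mathbf 1_{2m})$, and put

$$Z_I:=\{z\mid \lambda>0,\ w>0,\ g(x)+w>0\},\qquad \psi(z):=\zeta\log\|H(z)\|^2-\sum_{i=1}^{2m}\log h_i(z).$$

**Algorithm 1: Potential Reduction Algorithm** (see [5])

(S.0): Choose $z^0\in Z_I$, $\beta,\eta\in(0,1)$ and $\zeta>m$. Set $k:=0$.

(S.1): Choose $\sigma_k$ and compute $d^k=(d^k_x,d^k_\lambda,d^k_w)$ from

$$JH(z^k)d=-H(z^k)+\sigma_k\mu(z^k)a.\tag{3}$$

(S.2): Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $z^k+td^k\in Z_I$ and

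$$\psi(z^k+td^k)\le\psi(z^k)+\eta t\nabla\psi(z^k)^\top d^k.\tag{4}$$

(S.3): Set $z^{k+1}:=z^k+t_kd^k$, increase $k$, and return to (S.1).

**Throughout the paper** we assume that $JH$ is nonsingular on $Z_I$ and that $0<\inf\sigma_k\le\sup\sigma_k<1$. By [5, Theorem 4.3], see also [4, Theorem 2], the algorithm is then well defined, $\{H(z^k)\}$ is bounded, and all accumulation points are solutions.

A class is *active* at a solution $z^*$ if its constraint vanishes at $x^*$. The regularity condition of [4] reads as follows.

**Assumption 1.** There is a set $\alpha$ containing exactly one index of each active class such that $\lambda^*_i>0$ for $i\in\alpha$ and the following matrix is nonsingular:

$$M_\alpha:=\begin{pmatrix}J_xF(x^*,\lambda^*)&E_\alpha(x^*)\\ Jg_\alpha(x^*)&0\end{pmatrix}.$$

We call $z$ *balanced* if $w$ is constant on each class $C$, with value $w_C$. Any rule that computes $w_i^0$ from the number $g_i(x^0)$ gives a balanced starting point. Let $\bar\lambda_C$ be the mean of the $\lambda_i$ with $i\in C$, and put $P_C:=(\lambda_i/\bar\lambda_C-1)_{i\in C}$.

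**Lemma 1.** *Consider one step of Algorithm 1 and a class $C$. The number $\tilde w_C:=w_i+d_{w,i}$ is the same for all $i\in C$, and*

$$w_i^+=(1-t)w_i+t\tilde w_C,\qquad d_{\lambda,i}=\frac{\sigma\mu-\lambda_i\tilde w_C}{w_i}.\tag{5}$$

*Thus $z^+$ is balanced if $z$ is balanced or $t=1$. If $z$ is balanced, then*

$$\lambda_i^+-\bar\lambda_C^+=(1-e_C)(\lambda_i-\bar\lambda_C),\qquad e_C:=\frac{t\sigma\mu}{w_C\bar\lambda_C}-\frac{\bar\lambda_C^+-\bar\lambda_C}{\bar\lambda_C},\tag{6}$$

$$P_C^+=(1-\vartheta_C)P_C,\qquad \vartheta_C:=\frac{t\sigma\mu}{w_C\bar\lambda_C^+}.\tag{7}$$

*Proof.* The second block of (3) gives $w_i+d_{w,i}=\sigma\mu-g_i(x)-Jg_i(x)d_x$, and the third block gives the formula for $d_{\lambda,i}$. If $z$ is balanced, (5) yields

$$\lambda_i^+=(1-t\tilde w_C/w_C)\lambda_i+t\sigma\mu/w_C.$$

Averaging over $C$ shows that $t\tilde w_C/w_C=e_C$, and subtracting the average gives (6). Since $(1-e_C)\bar\lambda_C/\bar\lambda_C^+=1-\vartheta_C$, we obtain (7). □

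For a variational solution $z^*$ we define a linear map $D$. The vector $Dz$ has the entries $\lambda_i-\bar\lambda_C$, where $C$ runs through the classes active at $z^*$ and $i\in C$. The next proof uses the familiar sign argument for $P_0$-matrices.

**Lemma 2.** *Let $z^*$ be a variational solution satisfying Assumption 1. Then $\lambda^*+w^*>0$, and for all $d$ and all $z$ near $z^*$,*

$$\|d\|\le K\big(\|JH(z^*)d\|+\|Dd\|\big),\qquad \|z-z^*\|\le K\big(\|H(z)\|+\|Dz\|\big).\tag{8}$$

*In particular, $z^*$ is isolated among the variational solutions.*

*Proof.* Every active class contains a positive multiplier, so all its multipliers are positive. This is the first claim.

Eliminating $d_w$ and $d_\lambda$ shows that $J_xF+\sum_i(\lambda_i/w_i)E_iJg_i$ is nonsingular on $Z_I$. Since $Z_I$ is connected, its determinant has constant sign there. Take $x=x^*$ and $\lambda=\lambda^*+\varepsilon\mathbf 1$. Take $w_i=\lambda_i/\xi_i$ with arbitrary $\xi_i>0$ for active $i$, and $w_i=w_i^*+1$ otherwise. Letting $\varepsilon\downarrow0$, we see that

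$$\det\Big(J_xF(x^*,\lambda^*)+\sum_{i\text{ active}}\xi_iE_i(x^*)Jg_i(x^*)\Big)$$

does not change sign for $\xi>0$. This polynomial is affine in each $\xi_i$. Sending some $\xi_i$ to infinity and the others to zero shows that all its nonzero coefficients have the same sign. The coefficient of $\prod_{i\in\alpha}\xi_i$ is $(-1)^{|\alpha|}\det M_\alpha$.

Let $M$ arise from the matrix in Assumption 1 by replacing the column $E_i$, $i\in\alpha\cap C$, with $\sum_{j\in C}E_j$. By multilinearity, $\det M$ is the sum of $\det M_{\alpha'}$ over all choices $\alpha'$ of one index per active class. No cancellation occurs, so $M$ is nonsingular.

Now let $JH(z^*)d=0$ and $Dd=0$. Then $d_{w,i}=0$ for active $i$ and $d_{\lambda,i}=0$ for inactive $i$. Hence $d_x$ and the common values of $d_\lambda$ on the active classes form a vector in the kernel of $M$, and $d=0$ follows. This proves the first estimate in (8). The second follows by Taylor expansion. □

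**Theorem 1.** *Let at least one $g_i$ be convex, and let $\{z^k\}$ be generated by Algorithm 1.*

*(a) Suppose that some iterate is balanced or that $\{d^k_\lambda\}$ is bounded. If $\{z^k\}$ converges, then its limit is a variational solution.*

*(b) Suppose that some iterate is balanced, $\{z^k\}$ is bounded, and Assumption 1 holds at all accumulation points. Suppose also that $JH(z')(z''-z')\ne0$ for any two distinct solutions $z',z''$. Then $\{z^k\}$ converges to a variational solution.*

*Proof.* Parts a) and b) are preparatory, part c) proves assertion (a), and part d) proves assertion (b).

a) For every bounded sequence we have $H(z^k)\to0$. If $g_i$ is convex, (3) implies

$$g_i(x^+)+w_i^+\ge(1-t)(g_i(x)+w_i).$$

If $\sum t_k$ were finite, these positive numbers would stay away from zero. Hence $\sum t_k=\infty$.

b) Let the iterates be balanced, $\lambda^{k+1}-\lambda^k\to0$, and $\liminf\bar\lambda_C^k>0$. We claim that $P_C^k\to0$. Since $2m\mu\ge w_C\bar\lambda_C$, we have $\vartheta_C\ge ct$. If $\vartheta_C\le1$, then (7) gives $\|P_C^+\|\le(1-ct)\|P_C\|$. If $\vartheta_C>1$, it gives $\|P_C^+\|\le\|P_C^+-P_C\|$. Therefore

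$$\|P_C^{k+1}\|\le\max\big\{(1-ct_k)\|P_C^k\|,\ \|P_C^{k+1}-P_C^k\|\big\}.$$

The second term tends to zero and $\sum t_k=\infty$, so the claim follows.

c) Let $z^k\to z^*$. In the balanced case, each class has either $\bar\lambda^*_C=0$ or, by b), $P_C^k\to0$. In both cases $\lambda^*$ is constant on $C$.

Now let $\{d^k_\lambda\}$ be bounded, and suppose that $\lambda_i^*>\lambda_j^*$ for some $i,j\in C$. For $l\in\{i,j\}$ put $\varepsilon_l:=td_{\lambda,l}/\lambda_l$. Then $\varepsilon_i\to0$ and $\varepsilon_i=O(t)$. By (5),

$$w_l\varepsilon_l=t\sigma\mu/\lambda_l-t\tilde w_C.$$

Together with $2m\mu\ge\lambda_iw_i$, this gives, for large $k$,

$$\lambda_i^+w_i^+=(1+\varepsilon_i)\big[(1-t-\varepsilon_i)\lambda_iw_i+t\sigma\mu\big]\ge(1-t+ct)\lambda_iw_i.$$

The difference $\delta:=w_i-w_j$ satisfies $\delta^+=(1-t)\delta$. Hence $\delta/(\lambda_iw_i)\to0$, so $\delta/w_i\to0$ and $\delta/w_j\to0$. Subtracting the two equations for $\varepsilon_l$, we obtain

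$$\varepsilon_j-\varepsilon_i=\frac{t\sigma\mu}{\lambda_jw_j}\Big(1-\frac{\lambda_j}{\lambda_i}\Big)+\frac{\delta}{w_j}\varepsilon_i\ge ct$$

for large $k$. So $\lambda_j/\lambda_i$ grows by a factor of at least $1+ct/2$ in each step and tends to infinity. This contradicts $\lambda_j^*<\lambda_i^*$.

d) By (3), $JH(z^k)(z^{k+1}-z^k)\to0$. Every accumulation point $(z',z'')$ of $\{(z^k,z^{k+1})\}$ therefore satisfies $z'=z''$. Thus $z^{k+1}-z^k\to0$, and the set of accumulation points of $\{z^k\}$ is compact and connected.

By Assumption 1, exactly one of $\bar\lambda_C$ and $w_C$ vanishes at each point of this set. By connectedness, $\bar\lambda_C$ is either zero on the whole set or bounded away from zero on it. By b), all accumulation points are variational. By Lemma 2 there is only one. □

**Example 1.** Consider the following strongly monotone variant of [4, Example 2]:

$$\text{Player }\nu:\quad\min_{x_\nu}\ \tfrac14x_\nu^4+\tfrac12x_\nu^2\quad\text{s.t.}\quad 1-x_1-x_2\le0,\qquad\nu=1,2.$$

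With $\varphi(s):=s^3+s$ we have

$$S_\Omega=\{(s,1-s,\varphi(s),\varphi(1-s),0,0)\mid s\in[0,1]\}.$$

For $\xi_\nu=\lambda_\nu/w_\nu$, the reduced matrix in the proof of Lemma 2 has determinant $\varphi'(x_1)\varphi'(x_2)+\xi_1\varphi'(x_2)+\xi_2\varphi'(x_1)>0$. So $JH$ is nonsingular on $Z_I$. Both matrices $M_\alpha$ are nonsingular, and Assumption 1 holds at all solutions. For solutions with parameters $s'\ne s''$, the first entry of $JH(z')(z''-z')$ is $-(s''-s')^2(s''+2s')\ne0$.

Boundedness of $\{H(z^k)\}$ gives $0<\lambda_\nu=\varphi(x_\nu)+O(1)$, $w_\nu=x_1+x_2+O(1)$ and $\lambda_\nu w_\nu=O(1)$. Hence $\{z^k\}$ is bounded. By Theorem 1(b), every balanced starting point leads to the same limit $z^*=(\frac12,\frac12,\frac58,\frac58,0,0)$. □

The selection property can also prevent convergence.

**Example 2.** Let $\theta_1=\log\cosh x_1-x_1$ and $\theta_2=\log\cosh x_2-3x_2$, with the shared constraint $x_1+x_2\le0$. Every point with $x_1+x_2=0$ is an equilibrium. As in Example 1, $JH$ is nonsingular on $Z_I$ and Assumption 1 holds at all solutions. But every solution has $\lambda_1=1-\tanh x_1<2<3-\tanh x_2=\lambda_2$. So Algorithm 1 converges from no balanced starting point. □

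## 3 The rate of convergence and the hybrid algorithm

In this section we work under the following assumption.

**Assumption 2.** The function $g$ is affine, the $\theta_\nu$ are of class $C^3$, $\sigma_k\equiv\sigma$, and $z^*$ is a variational solution satisfying Assumption 1.

Then $F(x,\lambda)=f(x)+E\lambda$ with $f\in C^2$ and a constant matrix $E$.

The mechanism behind the results is as follows. A step of length $t$ reduces $\mu$ by about the factor $1-(1-\sigma)t$, but it reduces $Dz$ only by about $1-\sigma t$. For small $\sigma$, the iterates therefore come very close to $S_\Omega$ and then move along it towards $z^*$. If $S_\Omega$ is curved, this motion creates a residual in $F$ that the linesearch must control.

### 3.1 Local behaviour of the iterates

For $z\in Z_I$ put

$$r:=\|z-z^*\|,\qquad u:=h/\mu,\qquad u_{\min}:=\min_iu_i,\qquad\gamma:=1-u_{\min},$$

and let $d$ solve (3) at $z$. Since $u$ has mean one, $\|u-\mathbf 1\|=O(\gamma)$.

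**Lemma 3.** *There is $\bar\gamma\in(0,\frac12]$ such that the following holds for all $z\in Z_I$ near $z^*$ that are balanced or satisfy $\gamma\le\bar\gamma$.*

*(a) $\|d\|\le Kr/u_{\min}$. If $\gamma\le\bar\gamma$, then also $Dd=-\sigma Dz+O((\gamma+r)r)$.*

*(b) Let $t\in(0,1]$, and let $\delta:=r+t\|d\|$ be sufficiently small. Then $z^+:=z+td\in Z_I$ and, with $\tilde t:=\min\{1,t/u_{\min}\}$,*

$$h_i^+=\big((1-t)h_i+t\sigma\mu\big)\big(1+O(\delta\tilde t^2)\big),\qquad\gamma^+\le(1-\sigma t)\gamma+K\delta t.\tag{9}$$

*Proof.* (a) For $i$ in an active class $C$, formula (5) can be rewritten as

$$d_{\lambda,i}=p_i\phi_C-\sigma\frac{\mu}{\lambda_iw_i}\frac{\lambda_i}{\bar\lambda_C}(\lambda_i-\bar\lambda_C),\qquad p_i:=\frac{\lambda_i/w_i}{\sum_{j\in C}\lambda_j/w_j},\tag{10}$$

where $\phi_C:=(\sigma\mu/\bar\lambda_C-\tilde w_C)\sum_{j\in C}\lambda_j/w_j$. Summation over $C$ gives $|\phi_C|\le K(\|d\|+r/u_{\min})$.

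We have $p_i=1/|C|+O(r)$ if $z$ is balanced, and $p_i=1/|C|+O(\gamma+r)$ if $\gamma\le\frac12$. Since $D$ annihilates vectors that are constant on classes, it follows that

$$\|Dd\|\le K(\bar\gamma+r)\|d\|+Kr/u_{\min}.$$

Moreover, $\|JH(z^*)d\|\le Kr+Kr\|d\|$ by (3). For small $\bar\gamma$ and $r$, the first claim follows from (8). Inserting it into (10) gives the second.

(b) The entries $g_i+w_i$ are affine, so they satisfy (9) without error. Consider a product entry $h_i$. By Lemma 2, one of its two factors is bounded away from zero near $z^*$. The relative change $\varepsilon$ of this factor satisfies $|\varepsilon|\le Kt\|d\|\le K\delta\tilde t$, by (a).

Put $B:=1-t+t\sigma/u_i$. Then $B\ge\sigma/(2m)$ and $|B-1|/B\le K\tilde t$. By (3), the relative change of the other factor is $B-1-\varepsilon$. Hence

$$\frac{h_i^+}{Bh_i}-1=\frac{\varepsilon(B-1-\varepsilon)}{B}=O(\delta\tilde t^2).$$

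This proves the first formula and $z^+\in Z_I$.

With $\vartheta:=\sigma t/(1-t+\sigma t)\in[\sigma t,t]$, we obtain $u_i^+=((1-\vartheta)u_i+\vartheta)(1+O(\delta\tilde t^2))$. Thus

$$u^+_{\min}\ge(u_{\min}+\vartheta\gamma)(1-K\delta\tilde t^2).$$

Since $\tilde t^2(u_{\min}+\vartheta\gamma)\le2t$, the estimate for $\gamma^+$ follows. □

We call a sequence generated by Algorithm 1 *centered* if $z^k\to z^*$ and $\gamma_k\to0$. Put

$$\pi_k:=\prod_{l<k}(1-\sigma t_l),\qquad s_k:=\sum_{l<k}t_l,\qquad\bar\sigma:=\min\{\sigma,1-\sigma\}.$$

We shall repeatedly use the following elementary fact. If $a_k\ge0$, $a_{k+1}\le(1-ct_k)a_k+o(t_k)$ and $\sum t_k=\infty$, then $a_k\to0$.

**Proposition 1.** *There is $\varepsilon_0>0$ for which the following assertions hold.*

*(a) A sequence is centered if it has a balanced iterate and converges to $z^*$. It is also centered if $\gamma_0+r_0<\varepsilon_0$.*

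*(b) Every centered sequence satisfies*

$$\mu_k\asymp\prod_{l<k}(1-(1-\sigma)t_l),\qquad r_k=O\Big(\prod_{l<k}(1-\bar\sigma t_l)\Big).\tag{11}$$

*If $\sigma<\frac12$, there is $\bar d\in\ker JH(z^*)$ with $(z^k-z^*)/\pi_k\to\bar d$ and $d^k/\pi_k\to-\sigma\bar d$.*

*(c) Let $\sigma<\frac12$. Then $\bar d\ne0$ for every centered sequence that has a balanced iterate and satisfies $Dz^k\ne0$ for all large $k$. Also $\bar d\ne0$ for every starting point in the open set*

$$\mathcal U:=\{z\in Z_I\mid\gamma+r<\varepsilon_0,\ \|F\|+\mu<\|Dz\|\}.$$

*This set is nonempty if some active class has more than one element.*

*Proof.* (a) By part a) of the proof of Theorem 1, every bounded sequence has $\sum t_k=\infty$. For a convergent balanced sequence, (9) gives $\gamma^+\le(1-\sigma t)\gamma+o(t)$, so $\gamma_k\to0$.

Now let $\gamma+r$ be small. Then $\|d\|=O(r)$, and Lemma 3 and Taylor's theorem give, uniformly in $t\in(0,1]$,

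$$\mu^+=\big(1-(1-\sigma)t+O(t^2r)\big)\mu,\qquad Dz^+=(1-\sigma t)Dz+O(t(\gamma+r)r),\tag{12}$$

$$F^+=(1-t)F+t^2R_F,\qquad R_F=\tfrac12f''(x^*)[d_x,d_x]+o(\|d_x\|^2).\tag{13}$$

The quantity $V:=\|F\|+\mu+\|Dz\|$ is of the same order as $r$, by (8). Hence

$$V^+\le\big(1-\bar\sigma t+Kt(\gamma+r)\big)V,\qquad\gamma^+\le(1-\sigma t)\gamma+KtV.\tag{14}$$

For a sufficiently large constant $K_1$, the function $W:=\gamma+K_1V\asymp\gamma+r$ therefore satisfies

$$W^+\le(1-\bar\sigma t/4)W.\tag{15}$$

If $\varepsilon_0$ is small, induction shows that all iterates stay in the region where these estimates hold. Then $\sum t_k=\infty$ gives $W_k\to0$.

(b) Telescoping (15) gives $\sum t_kW_k<\infty$. Thus (11) follows from (12) and (14).

Let $\sigma<\frac12$. Then $r_k=O(\pi_k)$ and $\mu_k/\pi_k\to0$. By (13),

$$\|F^+\|/\pi^+\le(1-(1-\sigma)t)\|F\|/\pi+O(t\pi).$$

So $H(z^k)/\pi_k\to0$, and therefore $JH(z^*)(z^k-z^*)/\pi_k\to0$. By (12), the increments of $Dz^k/\pi_k$ are $O(t_kW_k)$, so this sequence converges. By (8), $(z^k-z^*)/\pi_k$ converges to some $\bar d\in\ker JH(z^*)$.

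Likewise, $JH(z^*)d^k/\pi_k\to0$ by (3), and $Dd^k/\pi_k\to-\sigma D\bar d$ by Lemma 3(a). Another use of (8) gives $d^k/\pi_k\to-\sigma\bar d$.

(c) It suffices to show that, for large $k$,

$$\|Dz^+\|=(1-\sigma t+O(tW))\|Dz\|\ne0,\tag{16}$$

because then $\|Dz^k\|\asymp\pi_k$. For balanced iterates this follows from (6), since $e_C=\sigma t+O(tW)$.

If $\|F\|+\mu<\|Dz\|$, then $r\asymp\|Dz\|$, and (16) follows from (12). Moreover,

$$\|F^+\|+\mu^+\le(1-(1-\sigma)t+O(tW))\|Dz\|<\|Dz^+\|$$

for small $\varepsilon_0$. So the inequality persists for all iterates.

To find a point of $\mathcal U$, take a small vector $e\ne0$ in the range of $D$ and a number $0<\hat\mu<\|e\|$. Put $w:=\hat\mu\mathbf 1-g(x)$. Put $\lambda_i:=\bar\lambda_C+e_i$ on active classes and $\lambda_i:=\hat\mu/w_i$ elsewhere. Consider the equations $F=0$ and $w_C=\hat\mu/\bar\lambda_C$ for active $C$, in the unknowns $x$ and $\bar\lambda_C$. At $(e,\hat\mu)=0$ their Jacobian is, up to signs of rows, the matrix $M$ from the proof of Lemma 2. The implicit function theorem yields a point of $Z_I$ with $F=0$, $\mu=\hat\mu$, $Dz=e$ and $\gamma+r=O(\|e\|)$. □

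### 3.2 The linesearch along a curved direction

Let $\{z^k\}$ be centered and $\sigma<\frac12$. We say that the sequence *approaches along a curved direction* if

$$q:=\tfrac12\sigma^2f''(x^*)[\bar d_x,\bar d_x]\ne0.$$

Differentiating $F=0$ twice shows that, in this case, every $C^2$ curve in $S_\Omega$ through $z^*$ with tangent $\bar d$ has a nonzero second derivative there. Define

$$b:=1-2\sigma,\qquad\kappa:=(1-\eta)\Big(1-\frac{m(1-\sigma)}{\zeta}\Big),\qquad G_k:=\frac{\|H(z^k)\|}{\pi_k^2},\qquad\rho_k:=\frac{\mu_k}{\pi_k^2}.$$

The next lemma reduces the linesearch to the scalar recursion

$$y_0:=1,\qquad y_{k+1}:=\frac{(1-t_k)y_k+t_k^2}{(1-\sigma t_k)^2}.\tag{17}$$

The sequence $\{y_k\}$ is bounded, because $y^+\le(1-bt)y+4t$.

**Lemma 4.** *Let $\{z^k\}$ be centered, $\sigma<\frac12$ and $q\ne0$. Then $G_k\asymp y_k+\rho_k$, $G_{k+1}=O(G_k)$, and the following assertions hold.*

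*(a) $t_k\ge c\min\{1,G_k\}$ for all large $k$.*

*(b) For each $\kappa'\in(0,\kappa)$ there is $\bar t\in(0,1]$ such that, for all large $k$, every positive $t\le\min\{\bar t,\kappa'y_k\}$ passes the test in (S.2).*

*(c) If $t_k\to0$, then for each $\kappa''>\kappa$ there is $X>0$ such that $t_k\le\kappa''y_k$ for all large $k$ with $y_k\ge X\rho_k$.*

*Proof.* Below, $o(1)$ refers to $k\to\infty$ and is uniform in $t\in(0,1]$. By Lemma 3, all trial points lie in $Z_I$ for large $k$. By (9), (13) and Proposition 1(b),

$$H(z+td)=H+t(-H+\sigma\mu a)+t^2(R_F,R_h),\qquad R_F=\pi^2(q+o(1)),\quad R_h=o(\mu).$$

Put $\chi:=\|F\|^2/\|H\|^2$ and $\omega:=1-2m\sigma\mu^2/\|H\|^2=1-\sigma(1-\chi)+o(1)$. Then

$$\nabla\psi^\top d=-2\zeta\omega+2m(1-\sigma)+o(1),\tag{18}$$

and $\log(h_i(z+td)/h_i)=-t(1-\sigma+o(1)+O(t))$. Let $\kappa_0:=(1-\eta)(1-\sigma)(1-m/\zeta)\in(0,\kappa)$. Solving (4) for the norm of the residual, we find that it is equivalent to

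$$\frac{\|H(z+td)\|}{\|H\|}\le1-t\omega+t\big[\chi\kappa+(1-\chi)\kappa_0+o(1)+O(t)\big].$$

In particular, $G_{k+1}=O(G_k)$.

For any vector $v$, the difference $\|H+v\|/\|H\|-1-H^\top v/\|H\|^2$ lies between $0$ and $\|v\|^2/(2\|H\|^2)$. Hence (4) is equivalent to

$$t\,\frac{F^\top R_F}{\|H\|^2}+\Delta(t)\le\chi\kappa+(1-\chi)\kappa_0+o(1)+O(t),\tag{19}$$

where $0\le\Delta(t)\le Kt(1+t^2/G^2)$. Since $|F^\top R_F|/\|H\|^2\le K/G$ and $\kappa_0>0$, every $t\le c\min\{1,G\}$ is accepted if $c$ is small. This proves (a).

Next we show that

$$F(x^k,\lambda^k)=\pi_k^2y_k(q+o(1)).\tag{20}$$

Put $Z:=\|F/\pi^2-yq\|/y$ and $\varsigma:=t^2/((1-t)y+t^2)\in(0,1]$. By (13) and (17),

$$Z^+\le(1-\varsigma)Z+o(\varsigma).$$

So (20) holds if $\sum\varsigma_k=\infty$. Suppose that this sum is finite. For large $k$ we have $y^+(\pi^+)^2=y\pi^2(1-t)/(1-\varsigma)$, so (11) gives $y_k\pi_k^2=O(\mu_k)$. Thus $y_k=O(\min\{1,G_k\})=O(t_k)$ by (a). But then $\varsigma_k\ge ct_k$, which contradicts $\sum t_k=\infty$.

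From (20) we obtain

$$G\asymp y+\rho,\qquad\frac{F^\top R_F}{\|H\|^2}=\frac{\chi(1+o(1))}{y},\qquad1-\chi\le K\frac{\rho^2}{y^2}.$$

If $t\le\kappa'y$, then $\Delta(t)=O(t)$. The right side of (19) then exceeds the left side by at least $\min\{\kappa-\kappa',\kappa_0\}-o(1)-O(t)$. This proves (b).

Finally, if $t_k\to0$, then (19) gives $\chi_k(1+o(1))t_k/y_k\le\kappa+o(1)$. Since $\chi_k\ge1-K/X^2$ whenever $y_k\ge X\rho_k$, assertion (c) follows. □

### 3.3 The threshold and the exact exponent

If $\sigma<m/(2\zeta+m)$, then $\sigma<\frac13$ and $\kappa<b$. In this case we define

$$\Gamma_0:=\frac1b\left(1+\frac{\log\big((b-\beta\kappa)/(b-\kappa)\big)}{\log(1/\beta)}\right),\qquad\Gamma:=\max\Big\{\Gamma_0,\ \frac1{1-3\sigma}\Big\}.$$

**Theorem 2.** *Let Assumption 2 hold and let $\{z^k\}$ be centered.*

*(a) Suppose that $\sigma\ge\frac12$, or that $f$ is affine, or that some balanced iterate satisfies $Dz^k=0$. Then $t_k=1$ for large $k$, and $\|H(z^{k+1})\|/\|H(z^k)\|\to\sigma$.*

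*(b) If $\sigma<\frac12$, $q\ne0$ and $\kappa>1-2\sigma$, then $\inf t_k>0$ and $\{z^k\}$ converges R-linearly.*

*(c) If $\sigma<m/(2\zeta+m)$ and $q\ne0$, then $t_k\to0$ and*

$$\|z^k-z^*\|=k^{-\sigma\Gamma+o(1)},\qquad\|H(z^k)\|=k^{-1-2\sigma\Gamma+o(1)}.$$

For $\sigma>m/(2\zeta+m)$, the inequality $\kappa>1-2\sigma$ holds whenever $\eta$ is small enough. So the threshold in (c) cannot be raised.

*Proof.* (a) In each of the three cases, $\|R_F\|=O(\|H\|^2)$. In the first case this follows from (11), and in the third from (6) and (8). Therefore

$$\|F^+\|/\mu^+\le(1-\sigma t/2)\|F\|/\mu+o(t),$$

and $\|F\|/\mu\to0$. It follows that $H(z)=\mu(a+o(1))$ and $H(z+d)=\sigma\mu(a+o(1))$. Hence

$$\psi(z+d)-\psi(z)\to2(\zeta-m)\log\sigma,\qquad\nabla\psi^\top d\to-2(\zeta-m)(1-\sigma).$$

Since $\log\sigma<-\eta(1-\sigma)$, the full step is eventually accepted.

(b) Take $\kappa'\in(b,\kappa)$, and let Lemma 4(b) hold for $k\ge k_1$. Choose a power $t_*\le\bar t$ of $\beta$ so small that $y_*:=t_*/\kappa'$ satisfies $y_*\le y_{k_1}$ and $1-\sigma^2y_*\ge b/\kappa'$.

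If $k\ge k_1$ and $y_k\ge y_*$, then $t_k\ge t_*$. Hence $t_k(1-\sigma^2y_*)\ge by_*$, which is equivalent to

$$(1-t_k)y_*+t_k^2\ge(1-\sigma t_k)^2y_*.$$

So $y_{k+1}\ge y_*$. By induction, $t_k\ge t_*$ for all $k\ge k_1$, and (15) gives R-linear convergence.

(c) We proceed in three steps.

*Step 1: $G_k\to0$ and $t_k\to0$.* By (18), $\psi(z^k)$ is eventually decreasing. The inequality of arithmetic and geometric means gives $\psi\ge2\zeta\log\|H\|-2m\log\mu$. Thus $\|H(z^k)\|\le K\mu_k^{m/\zeta}$.

Bernoulli's inequality gives $1-(1-\sigma)t\le(1-\sigma t)^{(1-\sigma)/\sigma}$. With (11) we obtain

$$\|H(z^k)\|\le K\pi_k^{m(1-\sigma)/(\zeta\sigma)}.$$

The exponent exceeds 2 precisely because $\sigma<m/(2\zeta+m)$. So $G_k\to0$, $y_k\to0$ and $t_k^2\le y_{k+1}\to0$. Consequently,

$$\log\pi_k=-(\sigma+o(1))s_k,\qquad\log\rho_k=-(1-3\sigma+o(1))s_k.\tag{21}$$

*Step 2: $\log G_k=-(1/\Gamma+o(1))s_k$.* Put $\xi_k:=-\log y_k$ and $\Theta_k:=t_k/y_k$. By (17),

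$$\xi_{k+1}-\xi_k=2\log(1-\sigma t_k)-\log(1-t_k+t_k\Theta_k).\tag{22}$$

As a function of $\Theta_k$, the right side is decreasing. For $\Theta_k\in[0,1]$ it equals $t_k(b-\Theta_k)+O(t_k^2)$.

For $\hat\kappa\in(0,b)$ define

$$T_{\hat\kappa}(\xi):=e^\xi\max\{\beta^l\mid l\in\mathbb Z,\ \beta^l\le\hat\kappa e^{-\xi}\}\in(\beta\hat\kappa,\hat\kappa].$$

This function has period $\log(1/\beta)$, and the mean of $1/(b-T_{\hat\kappa})$ over a period is

$$\frac1{\log(1/\beta)}\int_{\beta\hat\kappa}^{\hat\kappa}\frac{dT}{T(b-T)}.$$

This expression is continuous in $\hat\kappa$ and equals $\Gamma_0$ at $\hat\kappa=\kappa$.

Fix a small $\varepsilon>0$. Choose $\kappa'<\kappa<\kappa''<b$ and continuous periodic functions $T_-\le T_{\kappa'}$ and $T_+\ge T_{\kappa''}$ with values in $[0,\kappa'']$, such that the means $\Gamma_\pm$ of $1/(b-T_\pm)$ are within $\varepsilon$ of $\Gamma_0$. The functions

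$$U_\pm(\xi):=\int_0^\xi\frac{d\xi'}{b-T_\pm(\xi')}=\Gamma_\pm\xi+O(1)$$

are increasing and have bounded, uniformly continuous derivatives.

By Lemma 4(b), $\Theta_k\ge T_-(\xi_k)$ for large $k$. Hence (22) gives

$$U_-(\xi_{k+1})\le U_-(\xi_k)+(1+o(1))t_k,$$

so $\xi_k\le(1+o(1))s_k/\Gamma_-$. Since $G_k\asymp y_k+\rho_k$ and $\varepsilon$ is arbitrary, (21) yields $\liminf(\log G_k)/s_k\ge-1/\Gamma$.

For the reverse bound, take $X$ from Lemma 4(c). If $k$ is large and $y_k\ge X\rho_k$, then $\Theta_k\le T_+(\xi_k)$, because $t_k$ is a power of $\beta$. So there is $k_1$ such that, for $k\ge k_1$, we have $\log\rho_k\le-(1-3\sigma-\varepsilon)s_k$ and

$$U_+(\xi_{k+1})\ge U_+(\xi_k)+(1-\varepsilon)t_k\qquad\text{whenever }y_k\ge X\rho_k.\tag{23}$$

Let $k\ge k_1$. If $y_k<X\rho_k$, then $G_k\le K\rho_k$. Otherwise, let $l\ge k_1$ be the smallest index such that $y_j\ge X\rho_j$ for all $l\le j\le k$. If $l>k_1$, then

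$$y_l\le KG_l\le KG_{l-1}\le K\rho_{l-1}.$$

Hence $\xi_l\ge(1-3\sigma-\varepsilon)s_l-K$, and after enlarging $K$ this also holds for $l=k_1$. Summing (23) gives $\xi_k\ge\xi_l+(1-\varepsilon)(s_k-s_l)/\Gamma_+-K$. In both cases,

$$\log G_k\le-\min\{1-3\sigma-\varepsilon,\ (1-\varepsilon)/\Gamma_+\}\,s_k+K.$$

Letting $\varepsilon\downarrow0$ completes Step 2.

*Step 3: $s_k=(\Gamma+o(1))\log k$.* By Lemma 4(a) and Step 2, for each $\varepsilon>0$ we have $1/t_l\le Ke^{(1/\Gamma+\varepsilon)s_l}$ for all $l$. Thus

$$k=\sum_{l<k}\frac{t_l}{t_l}\le Ks_ke^{(1/\Gamma+\varepsilon)s_k}.$$

Conversely, for large $k$ let $l$ be the largest index with $s_k-s_l\ge1$. Then $s_k-s_l\le2$, and $t_j\le\frac12$ for $j\ge l$. So $\prod_{j=l}^{k-1}(1-t_j)\ge e^{-4}$. Since $y^+\ge(1-t)y+t^2$, the Cauchy-Schwarz inequality gives

$$y_k\ge e^{-4}\sum_{j=l}^{k-1}t_j^2\ge\frac{e^{-4}}{k}.$$

Therefore $k\ge c/G_k=e^{(1/\Gamma+o(1))s_k}$, which proves Step 3.

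Finally, $q\ne0$ implies $\bar d\ne0$, so $\|z^k-z^*\|\asymp\pi_k$. Also $\|H(z^k)\|=G_k\pi_k^2$. The assertion follows from (21) and Steps 2 and 3. □

The values used in [4] are $\sigma=0.1$, $\beta=0.5$, $\eta=0.01$ and $\zeta=2m$. For these, the threshold is $\frac15$, $\kappa=0.5445$ and $\Gamma=2.558\ldots$. With the same $\eta$ and $\zeta$, the inequality in (b) holds for all $\sigma\ge0.203$.

**Example 1 (continued).** Here $\ker JH(z^*)$ is spanned by a vector with $d_x=(1,-1)$, and $f''(x^*)[d_x,d_x]=(3,3)\ne0$. With the parameters above, every balanced starting point therefore leads to exactly one of two outcomes. Either $\lambda_1^k=\lambda_2^k$ holds exactly after finitely many steps, and the residual ratio tends to $0.1$. Or

$$\|z^k-z^*\|=k^{-0.2558\ldots+o(1)},\qquad\|H(z^k)\|=k^{-1.5116\ldots+o(1)}.$$

The second outcome also occurs for every starting point in the nonempty open set $\mathcal U$. As $H$ is locally Lipschitz continuous, the distance of $z^k$ to $S_\Omega$ does not decrease linearly either. □

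### 3.4 Consequences for the hybrid algorithm

The hybrid method [4, Algorithm 3] follows Algorithm 1 until $\|H(z^k)\|\le\tau_0$ and then tries LP-Newton steps. We use the following fact, which is shown in the proof of [4, Theorem 4(c)] together with [4, Theorem 1].

If Assumption 1 holds at $z^*$, there are a neighborhood of $z^*$ and a constant $K$, both independent of $\tau_0$, with the following property. If the switch occurs at a point $z$ of this neighborhood, then only LP-Newton steps follow. They stop at, or converge Q-quadratically to, a solution within distance $K\|H(z)\|$ of $z$.

**Corollary 1.** *Let $z^0$ be a starting point for which Algorithm 1 satisfies the hypotheses of Theorem 2(c). Start the hybrid method at $z^0$ with the same parameters and with $\tau_0=\tau$. As $\tau\downarrow0$, it performs $\tau^{-1/(1+2\sigma\Gamma)+o(1)}$ potential reduction steps, followed by LP-Newton steps only. The resulting solution $z(\tau)$ satisfies*

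$$\|z(\tau)-z^*\|=\tau^{\sigma\Gamma/(1+2\sigma\Gamma)+o(1)}.$$

*In particular, $z(\tau)$ tends to $z^*$ but is not variational for small $\tau$.*

*Proof.* The switch occurs at the first $k$ with $\|H(z^k)\|\le\tau$, and this $k$ tends to infinity as $\tau\downarrow0$. Since $\|H(z^k)\|\le\tau<\|H(z^{k-1})\|$, Theorem 2(c) gives the stated values for $k$ and for $\|z^k-z^*\|$. The LP-Newton steps move the iterate by $O(\tau)$, which is of smaller order. The last claim follows from Lemma 2. □

For the parameters of [4], the first phase takes $\tau^{-0.661\ldots+o(1)}$ steps and the distance to $z^*$ is $\tau^{0.169\ldots+o(1)}$. In this situation the LP-Newton phase replaces a polynomial rate by a quadratic one. It also ends the motion along $S_\Omega$, so the switching tolerance affects which equilibrium is returned.

Some cases are not covered. Outside the setting of Theorem 1(b), we say nothing about the accumulation points of nonconvergent sequences. The rate analysis leaves open nonlinear constraints, the case $q=0$ beyond Theorem 2(a), and the parameters between (b) and (c). All results concern exact arithmetic without the safeguards used in the experiments of [4]. A balanced start with equal multipliers on each class falls under Theorem 2(a) when it converges to $z^*$, so we do not claim to explain the failures reported there.
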